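# FALSE MODAL REGIONS IN kTH NEAREST NEIGHBOUR CLUSTERING: THE CRITICAL k FOR A SPHERICAL NORMAL SAMPLE IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The kth nearest neighbour clustering procedure of Wong and Lane is meant to indicate the number of modal regions in a population. It was proposed under the conditions $k/N\to0$ and $k/\log N\to\infty$. In this paper it is determined how much larger $k$ must be before the procedure reports just one modal region in $N$ observations from a spherical normal population. The dimension $p$ may vary arbitrarily with $N$, and the logarithm of the critical $k$ is found to first order. On this scale the critical value is $N^{4/(p+4)}$ in low dimensions and $2^{p/2}$ in intermediate dimensions, and it rises along an explicit curve to $N^{2/3}$ as $p/\log N\to\infty$. Its least value over all dimensions is $2^{\sqrt{2\log_2N}}$, so no power of $\log N$ suffices in any dimension. Below the critical value, the number of modal regions tends to infinity in probability.

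*Keywords:* FALSE MODES; HIGH DIMENSION; HIGH-DENSITY CLUSTERS; kTH NEAREST NEIGHBOUR CLUSTERING; SHARP THRESHOLD.

## 1. INTRODUCTION

### 1.1 A Shortcoming of Set-Consistency

Wong and Lane (1981) build a tree of sample clusters by applying single linkage to the kth nearest neighbour graph, with each link weighted by a pooled density estimate. They argue that the tree is set-consistent for the high-density clusters of Hartigan (1975) whenever

$$\text{(a) } k/N\to0,\qquad\text{(b) } k/\log N\to\infty ,$$

and they use it to count modal regions. Their experiments show that extra modal regions appear when $k$ is too small, but they do not say how small that is.

Set-consistency cannot settle this question. It requires disjoint population clusters to be separated, but it allows a single cluster to be split (see Eldridge, Belkin and Wang, 1015). To see how far the guarantee can be strengthened, the procedure is tested here on the simplest unimodal population, the spherical normal, for which every modal region beyond the first is false.

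### 1.2 Earlier Approaches to False Modes

Kpotufe and von Luxburg (2011) and Chaudhuri et al. (2014) prove consistency for related nearest neighbour trees, and remove false clusters by a further pruning step. Their results do not determine when the unpruned tree is free of false clusters. Silverman (1981) tests for multimodality using the least bandwidth that makes a kernel estimate unimodal, and Wong (1985) proposes a bootstrap test based on the kth nearest neighbour tree.

For kernel estimates in fixed dimension, false modes are studied by Mammen, Marron and Fisher (1992), Konakov and Mammen (1997) and, for normal data on the line, Geshkovski, Rigollet and Sun (2024). The critical bandwidth near a mode has order $N^{-1/(p+4)}$, so the value $k=N^{4/(p+4)}$ is to be expected for fixed $p$. The main contribution here is the threshold for growing $p$, where this extrapolation fails. No such threshold appears to have been known.

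Two known phenomena lie behind the failure. Central observations become neighbours of very many others in high dimensions (Newman, Rinott and Tversky, 1983; Radovanović, Nanopoulos and Ivanović, 2010). Also, about $2^{p/2}$ neighbours are needed to be sure of finding one closer to a nearby target, a fact used in the analysis of greedy graph search (Prokhorenkova and Shekhovtsov, 2020).

### 1.3 Development of the Results

False modal regions have two causes. The first is noise in the density estimate, which matters when $k<N^{4/(p+4)}$. The second is geometric: the observations nearest the true mode lie in almost orthogonal directions from it, and need not be neighbours of one another. The first cause weakens as $p$ grows and the second strengthens. They balance when $p$ is about $\sqrt{8\log_2N}$.

The procedure and three preliminary lemmas are given in Section 2. The critical value of $k$ for spherical normal samples is established in Section 3. The false modal regions are counted in Section 4, and some values of the threshold are tabulated in Section 5.

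## 2. MODAL REGIONS OF THE kTH NEAREST NEIGHBOUR TREE

Let $x_1,\dots,x_N$ be a random sample from a distribution $\gamma$ with density $f$ on $R^p$. Conditions (a) and (b) are assumed throughout. Write $L=\log N$, let $B(x,v)$ be a closed ball, and let $v_p$ be the volume of the unit ball. The letters $c,C$ denote positive constants independent of $N$, and "w.h.p." means with probability tending to one.

### 2.1 The Neighbour Distances

Let $d(x)$ be the distance from an observation $x$ to its kth nearest other observation. Put $\eta=10\sqrt{L/k}$, which tends to zero, and define $r_\pm(x)$ by

$$N\gamma\{B(x,r_\pm(x))\}=k(1\pm\eta).$$

**Lemma 1:** W.h.p., $r_-(x)\le d(x)\le r_+(x)$ for every observation $x$.

**Proof:** Given $x$, Chernoff's bound shows that each inequality fails with probability at most $N^{-10}$. ∎

For the standard normal, $\gamma\{B(x,v)\}$ is strictly decreasing in $|x|$, so $r_\pm(x)$ increase with $|x|$.

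The total variation distance between Binomial$(N,q)$ and Poisson$(Nq)$ is at most $q$ (Barbour and Hall, 1984). Hence, on a set whose probability tends to zero, the sample may be replaced by a Poisson process of intensity $Nf$. The Mecke formula and the Harris inequality are then available (Last and Penrose, 2017).

Let $U(\mu,j)=\Pr\{\text{Poisson}(\mu)\ge j\}$. By (b) and Stirling's formula, for fixed $\delta>0$,

$$U(\mu,j)=N^{-\delta/2+o(1)}\quad\text{if }\mu\sim k\text{ and }j-\mu\sim\sqrt{\delta kL}.\tag{2.1}$$

**Lemma 2:** Let $n_i$ be the counts of a Poisson process in at most three sets, with means $\mu_i\ge k(1-\eta)$. Suppose that the pairwise intersections have mean counts $o(k/L)$. Then, for integers $0\le j_i\le2$,

$$\Pr\{n_i\ge k-j_i\text{ for all }i\}=(1+o(1))\prod_iU(\mu_i,k).$$

**Proof:** Suppose $\mu\ge k/2$ and $j\le\mu+3\eta k$. Each of the $\lfloor1/\eta\rfloor$ Poisson probabilities starting at $j$ is at least $c$ times the probability at $j-1$. Therefore

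$$U(\mu,j-1)\le e^{C\eta}U(\mu,j).\tag{2.2}$$

Write $n_i=e_i+t_i$, where $t_i$ counts the points shared with the other sets. The $e_i$ are independent of one another and of the $t_i$. Put

$$F_i(t)=\Pr\{e_i\ge k-t\},\qquad \bar t_i=\lfloor Et_i\rfloor,\qquad W_i=F_i(t_i+j_i)/F_i(\bar t_i).$$

By (2.2), $|\log W_i|\le C\eta(|t_i-\bar t_i|+2)$ when $t_i\ge\bar t_i-\eta k$. By monotonicity, the upper bound on $\log W_i$ holds always.

Now $t_i$ is Poisson and $\eta^2Et_i\to0$. So $W_i\to1$ in probability, with all moments bounded, and $E\prod W_i\to1$. The probability in the lemma is thus asymptotic to $\prod F_i(\bar t_i)$. The same argument for one factor, with $j_i=0$, gives $U(\mu_i,k)\sim F_i(\bar t_i)$. ∎

### 2.2 The Single Linkage Tree

**Definition 1:** Distinct observations $x,y$ are *neighbours* if $|x-y|\le\max\{d(x),d(y)\}$. They are then joined by a link of weight $\frac12\{\psi(d(x))+\psi(d(y))\}$, where $\psi$ is strictly increasing. The *clusters* at level $\tau$ are the connected components formed by the links of weight at most $\tau$.

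Wong and Lane use a multiple of $\psi(d)=d^p$ in their definition and $\psi(d)=d$ in their algorithm. Both choices are covered.

**Definition 2:** A *modal region* is a cluster that is minimal among the clusters with at least two observations. The number of modal regions is $M_N$.

Thus $M_N=1$ exactly when the dendrogram has no two disjoint branches other than single observations.

**Definition 3:** An observation $y$ is *better* than $x$ if $d(y)<d(x)$. A *peak* is an observation with no better neighbour. A *best neighbour* of $x$ minimizes $d$ among the neighbours of $x$.

**Definition 4:** An observation $x$ is *$u$-low* if $d(x)\le u$. A non-empty set $S$ of $u$-low observations is *closed* if the following holds. Whenever $y$ is a best neighbour of a member of $S$, every $u$-low observation that equals $y$ or is a neighbour of $y$ belongs to $S$.

**Lemma 3:**

(i) There are at least $M_N$ peaks, no two of which are neighbours.

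(ii) If $S$ is closed, then some modal region meets $S$, has all its $u$-low members in $S$, and lies within distance $2u$ of $S$.

(iii) A non-empty set $S$ of $u$-low observations is closed if no other $u$-low observation is within $4u$ of it.

**Proof:** (i) Let a modal region first appear at level $\tau$. By minimality, no link of weight less than $\tau$ meets it. Its member $x$ with least $d$ is a peak, since a better neighbour would supply such a link.

Suppose that the peak $x'$ so chosen from another modal region equals $x$ or is a neighbour of $x$. Then $d(x')=d(x)$, so $x'$ is in the cluster of $x$ at level $\tau$. Intersecting clusters are nested, so the two regions coincide.

(iii) Let $x$ be $u$-low. Its nearest observation has $d\le2u$, by the triangle inequality. So every best neighbour $y$ of $x$ has $d(y)\le2u$ and $|x-y|\le2u$. Every $u$-low neighbour of $y$ is then within $4u$ of $x$.

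(ii) Let $\tau$ be the least weight of a link meeting $S$. Call a link $xy$ *good* if $x\in S$ and its weight is $\tau$; then $y$ is a best neighbour of $x$.

Any link of weight at most $\tau$ that touches a good link $xy$ is good. This is clear if it contains $x$. If it is $yz$, then $d(z)\le d(x)\le u$, so $z\in S$. Hence some cluster at level $\tau$ is formed entirely of good links. It contains no link of smaller weight, so it is a modal region, and it has the stated properties. ∎

## 3. THE CRITICAL VALUE OF k

Let $\phi(a)=a-1-\log a$. Define $\alpha,\beta\in(0,1)$ by

$$\phi(\alpha)=\frac{2L}{p},\qquad \frac{\beta}{2-\beta^2}=\alpha,$$

and put

$$\Psi(\beta)=\log(2-\beta^2)-\frac{2\beta(1-\beta)}{2-\beta^2},\qquad G=e^{p\Psi(\beta)/2},\qquad k^*=\max\{N^{4/(p+4)},\,G\}.$$

Here $\Psi'(\beta)=-2(1-\beta)(2+\beta^2)/(2-\beta^2)^2$, so $\Psi$ decreases from $\log2$ to $0$. As $\beta\to1$, we have $\Psi(\beta)\sim3(1-\beta)^2$ and $\phi(\alpha)\sim\frac92(1-\beta)^2$. Consequently

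$$G=2^{(1+o(1))p/2}\ \text{ if }p/L\to0,\qquad G=N^{2/3+o(1)}\ \text{ if }p/L\to\infty.\tag{3.1}$$

**Theorem 1:** Let the population be spherical normal on $R^p$, where $p=p(N)\ge1$ is arbitrary. Let $k$ satisfy (a) and (b), and fix $0<\epsilon<1$.

(i) If $k\le(k^*)^{1-\epsilon}$, then $M_N\to\infty$ in probability.

(ii) If $k\ge(k^*)^{1+\epsilon}$, then $M_N=1$ w.h.p.

**Corollary:** In the setting of Theorem 1, suppose $\log_2k\le(1-\epsilon)\sqrt{2\log_2N}$. Then $M_N\to\infty$ in probability, whatever the dimension. The constant is best possible: if $p\sim\sqrt{8\log_2N}$ and $\log_2k\ge(1+\epsilon)\sqrt{2\log_2N}$, then $M_N=1$ w.h.p.

**Proof of the Corollary:** If $p$ is bounded, or $p\ge cL$, then $\log k^*\ge c'L$. If $p\to\infty$ and $p=o(L)$, then

$$\log_2k^*\sim\max\{4p^{-1}\log_2N,\ p/2\}.$$

This maximum is least when its two terms are equal. Other sequences $p(N)$ are handled by passing to subsequences. ∎

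The proof of Theorem 1 occupies the rest of this section. The arguments use only Lemma 3 and the neighbour relation, so $\gamma$ may be taken to be standard normal. By passing to subsequences, it may be assumed that either $p=o(L)$ (Sections 3.1–3.3) or $p\ge cL$ (Sections 3.4–3.6).

Define $h$ by $Nf(0)v_ph^p=1$. For the normal density, $h^2$ has the order $pN^{-2/p}$.

### 3.1 One Modal Region when p = o(log N)

Let $p=o(L)$ and $k\ge(k^*)^{1+\epsilon}$. By (3.1), $k\ge e^{c\sqrt L}$, so every positive power of $k$ eventually exceeds every power of $L$. W.h.p. all observations have $|x|^2\le9L$.

STEP 1: *W.h.p., $y$ is better than $x$ whenever $|y|^2\le|x|^2-\Delta$, where $\Delta=CL\eta$.*

Write $\gamma\{B(x,v)\}=F_p(v^2;\xi)$, the non-central chi-square distribution function with $\xi=|x|^2\le9L$. Use its Poisson mixture representation, and then add an independent $\chi^2_2$ variable. This gives

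$$-2\,\frac{\partial F_p(t;\xi)}{\partial\xi}=F_p(t;\xi)-F_{p+2}(t;\xi)\ge e^{-1/2}\{F_p(t;\xi)-F_p(t-1;\xi)\}.$$

The function $v\mapsto F_p(v^2;\xi)$ is log-concave, being a marginal of a log-concave function (Prékopa, 1973). It is at least $3/4$ at $V=\sqrt{40L}$, by Markov's inequality.

Suppose $F_p(v^2;\xi)\le1/2$. Then $v<V$, and the logarithmic derivative of this function is at least $c/V$ on $(0,v]$. It follows that

$$F_p(v^2-1;\xi)\le(1-c/L)F_p(v^2;\xi).$$

Thus $\partial\log F_p/\partial\xi\le-c/L$ wherever $F_p\le1/2$. For large $C$ this gives $r_+(y)<r_-(x)$, and Lemma 1 applies.

STEP 2: *W.h.p., all peaks are near the origin.*

Put $r=r_-(0)$, so that $r\ge h(k/2)^{1/p}$. Since $k\ge N^{4(1+\epsilon)/(p+4)}$,

$$r^2\sqrt k\ge c\,k^{(p+4)/(2p)}N^{-2/p}\ge c\,k^{\epsilon/(2+2\epsilon)}.$$

Hence $\Delta\le r^2L^{-4}$ for large $N$.

Define $t_1$ by $N\gamma\{B(0,t_1)\}=L^2$, and let $t_0=\max(r/2,t_1)$. For a point $x$ with $t=|x|\ge t_0$, put

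$$v=r_-(x)\ge r,\qquad t'=\sqrt{t^2-\Delta},\qquad A=B(x,v)\cap B(0,t').$$

If $v\ge\sqrt2\,t$, then $A$ contains half of $B(0,t')$. So $N\gamma(A)\ge\frac12(t'/t)^pL^2\ge L^2/3$.

If $v<\sqrt2\,t$, consider the cap of $B(x,v)$ on which

$$\langle x-y,\,x/t\rangle\ge(2^{-1/2}+L^{-2})v.$$

On this cap $|y|^2\le t^2-2tvL^{-2}\le t^2-\Delta$, so the cap lies in $A$. Its inscribed cone occupies a fraction at least $c2^{-p/2}/p$ of the volume of $B(x,v)$. The density is larger on $A$ than on the rest of that ball. Therefore $N\gamma(A)\ge ck2^{-p/2}/p\ge L^2$.

By a union bound, w.h.p. every observation outside $B(0,t_0)$ has another observation in its set $A$. By Step 1, that observation is a better neighbour.

STEP 3: *W.h.p., any two observations in $B(0,t_0)$ are neighbours.*

It suffices to show that they are within distance $r$, which is clear if $t_0=r/2$. Otherwise $r/t_1<2$. Since $f$ is radially decreasing,

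$$(r/t_1)^p\ge k/(2L^2)\ge2^{(1+\epsilon/3)p/2}.$$

The first inequality forces $p\ge c\sqrt L$, and together they give $r^2\ge2^{1+\epsilon/3}t_1^2$.

The cosine between two independent uniform directions is below $1-2^{\epsilon/3}$ with probability at most $e^{-cp}$. So the expected number of pairs in $B(0,t_1)$ more than $r$ apart is at most $L^4e^{-cp}\to0$.

Lemma 3(i) now gives Theorem 1(ii) for $p=o(L)$.

### 3.2 False Modal Regions Caused by Noise

**Lemma 4:** Suppose that one of the following holds:

1. $f$ is standard normal and $p=O(\sqrt L)$;
2. $p$ is fixed, and $f$ is a fixed density that is positive and twice continuously differentiable near a local maximum.

Put $m=\min\{N/k,\ N^2/k^{(p+4)/2}\}$. Then for each $\delta>0$, $M_N\ge mN^{-\delta}$ w.h.p.

**Proof:** Since $M_N\ge1$, assume $m>N^\delta$. Place the maximum at the origin, so that $|\nabla\log f(x)|\le C|x|$ nearby. Put

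$$r=hk^{1/p},\qquad R=\min\{1/L,\ 1/(r\sqrt k)\}.$$

Both $f(0)v_p$ and $L^p$ are $N^{o(1)}$. Hence $(R/r)^p=mN^{o(1)}$ and $R/r\to\infty$. Replace the sample on $B(0,2R)$ by a Poisson process.

Choose $mN^{o(1)}$ centres in $B(0,R)$ at mutual distances at least $40r$. For each centre $z$, choose $u=u(z)\sim r$ with

$$N\gamma\{B(z,u)\}=k-\sqrt{\delta kL}.$$

On $B(z,9u)$ the density varies by a factor $1+O(Rr)=1+O(k^{-1/2})$. So the mean count of every ball of radius $u$ inside it is $k-\sqrt{\delta kL}+O(\sqrt k)$.

Let $n(x)$ be the number of observations other than $x$ in $B(x,u)$. Choose a $(u/L^2)$-net of the annulus $3u\le|x-z|\le7u$, consisting of at most $(CL^2)^p=N^{o(1)}$ points of the annulus.

If two of these balls have centres within $u/L^2$, their symmetric difference has mean count $O(kp/L^2)=O(k/L)$. Apply Bernstein's inequality and a union bound. W.h.p.,

$$|n(x)-n(\hat x)|\le \ell:=C(\sqrt k+L)=o(\sqrt{kL})\tag{3.2}$$

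for every centre $z$, every $\hat x$ equal to $z$ or in its net, and every observation $x$ within $u/L^2$ of $\hat x$.

Call $z$ *successful* if

1. $n(z)\ge k+\ell$;
2. $B(z,u/L^2)$ contains an observation;
3. $n(\hat x)<k-\ell$ at every point of the net.

The first event has probability $N^{-\delta/2+o(1)}$ by (2.1), and the second has probability $N^{-o(1)}$. Both are increasing, so they are positively correlated by the Harris inequality. The third is independent of them, and has probability $1-o(1)$ by (2.1).

Different centres succeed independently. Hence w.h.p. at least $mN^{-\delta}$ centres succeed.

At a successful centre, (3.2) shows that $B(z,3u)$ contains a $u$-low observation and that the annulus contains none. By Lemma 3(ii) and (iii), $B(z,5u)$ contains a modal region. These balls are disjoint. ∎

Suppose $p=o(L)$ and $k^*=N^{4/(p+4)}$. Then $p=O(\sqrt L)$ by (3.1), and $k\le(k^*)^{1-\epsilon}$ gives $m\ge\min(N^{1/5},N^{2\epsilon})$. This proves Theorem 1(i) in that case.

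### 3.3 False Modal Regions Caused by Geometry

If $p=o(L)$ and $k^*=G$, then $p\ge c\sqrt L$. By (3.1), Theorem 1(i) follows in this case from the next lemma, with $\epsilon$ halved.

**Lemma 5:** For the standard normal, suppose $c\sqrt L\le p=o(L)$ and $k\le2^{(1-\epsilon)p/2}$. Then $M_N\to\infty$ in probability.

**Proof:** Put $r=hk^{1/p}$, so that $r^2\le2^{1-\epsilon}h^2$. Since $h^2=o(p)$, we may choose $R$ with $h=o(R)$ and $R^2=o(p)$. On $B(0,2R)$ we have $f=f(0)e^{-o(p)}$. Therefore $r_\pm(x)\sim r$ uniformly for $|x|\le3R/2$. Let $\rho\sim r$ be the maximum of $r_+$ over this ball.

Since $\gamma\{B(0,2R)\}\to0$, the sample there may be taken to be Poisson. All the counts below are determined within that ball. Put $h_-=hp^{-1/p}\sim h$. The mean count of $B(0,h_-)$ is at most $1/p$, so w.h.p. it is empty.

In this proof, add the requirement $v\ge r_-(x)$ to the meaning of "$x$ is $v$-low". On the event of Lemma 1 this changes nothing. The $v$-low observations then have intensity measure

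$$\nu_v(dx)=Nf(x)\,U(N\gamma\{B(x,v)\},k)\,1\{v\ge r_-(x)\}\,dx,$$

whose density is a non-increasing function of $|x|$.

Fix a large $K$. By continuity, choose $u\le\rho$, and for each $|x|\le R$ choose $v=v(x)\le\rho$, such that

$$\nu_u\{B(0,R)\}=K,\qquad\nu_v\{B(x,r_-(x))\}=K.$$

This is possible because both expressions exceed $k/4$ when the subscript is $\rho$.

STEP 1: *Two geometric estimates.*

Points with norms $s$ and $t$ are within distance $\rho$ exactly when their cosine satisfies

$$1-\cos\le\{\rho^2-(s-t)^2\}/(2st).$$

For $s,t\ge h_-$, the right side is at most $2^{-\epsilon}+o(1)$. So only a fraction $e^{-cp}$ of directions qualify. By radial monotonicity,

$$\nu_u\{B(0,R+2\rho)\}\le(1+2\rho/R)^pK=e^{o(p)}.$$

Hence

$$\nu_u\{B(y,\rho)\setminus B(0,h_-)\}\le e^{-cp}\qquad(h_-\le|y|\le R+\rho).\tag{3.3}$$

The second estimate is

$$\nu_v\{B(x,\rho)\}\le e^{o(p)}\qquad(h_-\le|x|\le R).\tag{3.4}$$

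To prove it, let $F(t)$ be the fraction of directions with $1-\cos\le t$. It is proportional to $\int_0^t\{z(2-z)_+\}^{(p-3)/2}dz$, so $F(\lambda t)\le\lambda^{(p-1)/2}F(t)$ for $\lambda\ge1$.

Consider a sphere about the origin whose radius is within $0.9r$ of $|x|$. Enlarging $B(x,r_-(x))$ to $B(x,\rho)$ multiplies the covered fraction of this sphere by at most $e^{o(p)}$. These spheres therefore contribute at most $Ke^{o(p)}$ to (3.4).

For any other $y\in B(x,\rho)$, let $y_1$ be the component of $y-x$ along $x$. If $|y|<|x|-0.9r$, then $y_1<-0.9r$. If $|y|>|x|+0.9r$, then, because $|x|\ge r/\sqrt2$,

$$y_1>0.9r-\frac{\rho^2-0.81r^2}{2|x|}>0.76r.$$

Such points lie in two balls of radius $2r/3$. Their total mean count is at most $2k(2/3)^p\to0$. This proves (3.4).

STEP 2: *Approximate independence.*

Call two points *close* if they are within $r/10$. The mean number of observations close to a given point is at most $k10^{-p}\le7^{-p}$.

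Balls of radius $\rho$ whose centres are not close intersect inside a ball of radius $(\rho^2-r^2/400)^{1/2}$. The mean count of that ball is at most $ke^{-cp}=o(k/L)$.

By the Mecke formula and Lemma 2, the joint intensity of two or three low observations, no two of them close, is therefore $1+o(1)$ times the product of their intensities. When a close pair occurs, an upper bound is obtained by dropping the lowness condition on one member. Integration over that member then contributes a factor at most $7^{-p}$.

In particular, the number $Z$ of $u$-low observations in $B(0,R)$ has $EZ=K$ and $EZ(Z-1)\le K^2+o(1)$. Thus $\Pr\{Z<K/2\}\le4/K+o(1)$.

STEP 3: *Most $u$-low observations form closed singletons.*

Condition on a $u$-low observation at $x$, where $h_-\le|x|\le R$. W.h.p. no other observation is close to $x$.

Let $Y$ count the $v$-low observations in $B(x,r_-(x))$ that are not close to $x$. By Step 2, $EY=K+o(1)$ and $EY(Y-1)\le K^2+o(1)$. So $\Pr\{Y=0\}\le1/K+o(1)$.

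Now consider only observations outside $B(0,h_-)$ and not close to $x$. By (3.3), the expected number of $u$-low ones within $\rho$ of $x$ is $o(1)$.

Next count the pairs of distinct such observations $y,z$ for which $y$ is $v$-low, $z$ is $u$-low, $|x-y|\le\rho$ and $|y-z|\le\rho$. By (3.3), (3.4) and Step 2, their expected number is at most

$$e^{o(p)}(e^{-cp}+7^{-p})=o(1).$$

Call $x$ *successful* if $Y\ge1$ and none of these exceptional observations or pairs exists. Suppose that the event of Lemma 1 holds and that $B(0,h_-)$ is empty. A successful $x$ then has a $v$-low neighbour. So all its best neighbours are $v$-low and lie within $\rho$ of it, and $\{x\}$ is closed.

The expected number of unsuccessful $u$-low observations in $B(0,R)$ is at most $1+o(1)$. By Markov's inequality and Lemma 3(ii),

$$\Pr\{M_N\ge K/4\}\ge1-8/K-o(1).$$

Since $K$ is arbitrary, the lemma follows. ∎

### 3.4 The Neighbour Distances when p ≥ c log N

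Passing to a subsequence, assume that

$$\kappa_N=\sqrt{L/p}\to\kappa\in[0,\infty),\qquad (\log k)/L\to g\in[0,1].$$

Put

$$\sigma=\sqrt{pL},\qquad s(x)=\frac{|x|^2-p}{\sigma},\qquad\theta(x,y)=\frac{\cos\angle(x,y)}{\kappa_N},\qquad a(s)=1+\kappa s.$$

Write $s,s'$ for $s(x),s(y)$, and $a,a'$ for $a(s),a(s')$. Then, for bounded arguments with $a,a'$ bounded away from zero,

$$|x-y|^2=2p+\sigma\{s+s'-2\theta\sqrt{aa'}+o(1)\}.\tag{3.5}$$

Define

$$I(s)=\frac{\phi(1+\kappa s)}{2\kappa^2},\qquad J(\theta)=-\frac{\log(1-\kappa^2\theta^2)}{2\kappa^2}.$$

When $\kappa=0$, these mean $s^2/4$ and $\theta^2/2$. When $\kappa\theta\ge1$, put $J(\theta)=\infty$.

Let $X$ be standard normal. The variables $s(X)$ and $\theta(x,X)$ are independent. Their chi-square and beta densities give, for non-degenerate intervals $A$ and for $\theta\ge0$,

$$\Pr\{s(X)\in A\}=N^{-\inf_AI+o(1)},\qquad\Pr\{\theta(x,X)\ge\theta\}=N^{-J(\theta)+o(1)}.\tag{3.6}$$

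Let $s_0<0<s_1$ be the roots of $I=1$. W.h.p. every observation has $s_0-o(1)\le s(x)\le s_1+o(1)$.

For each $s$, let $\omega\le0$ be the unique solution of

$$I(\omega)+\omega^2a/2=1-g,\tag{3.7}$$

and put

$$w=1+\kappa\omega\in(0,1],\qquad Q(s)=s+\omega+\omega(2+\kappa\omega)a.$$

**Lemma 6:** W.h.p., $d(x)^2=2p+\sigma\{Q(s(x))+o(1)\}$ uniformly over the observations. Moreover $Q'(s)=w$, and $Q(s)$ is strictly increasing in $g$.

**Proof:** Fix any $\omega<0$ with $1+\kappa\omega>0$. Put $w_N=1+\kappa_N\omega$ and $v^2=w_Np+w_N^2|x|^2$.

The normal law with mean $(1-w_N)x$ and covariance $w_N$ times the identity has the following density with respect to $\gamma$:

$$\exp\Big\{\Lambda+\frac{1-w_N}{2w_N}(v^2-|y-x|^2)\Big\},\qquad\Lambda=\frac{p\,\phi(w_N)+(1-w_N)^2|x|^2}{2}.$$

Under this law $|y-x|^2$ has mean $v^2$ and variance of order $p$. By the central limit theorem, it falls in $[v^2-\sqrt p,\,v^2]$ with probability bounded away from zero. Hence

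$$\gamma\{B(x,v)\}=e^{-\Lambda+O(\sqrt L)}=N^{-I(\omega)-\omega^2a/2+o(1)}.$$

Apply this on either side of the solution of (3.7), and use Lemma 1. This gives the formula for $d(x)^2$. When $g=1$, the upper bound comes instead from Chebyshev's inequality, which gives $r_+(x)^2\le p+|x|^2+O(\sqrt p)$.

Differentiation of (3.7) gives $\omega'=-\kappa\omega w/(1+2wa)$, and so $Q'=w$. Finally, $\omega$ increases strictly with $g$, and $\partial Q/\partial\omega=1+2wa>0$. ∎

The definitions of $\alpha$, $\beta$ and $G$ give

$$\beta+\beta^2\alpha=2\alpha,\qquad\log G=L-\tfrac p2\{\phi(\beta)+(1-\beta)^2\alpha\}.$$

Here $(\alpha-1)/\kappa_N\to s_0$. Compare these equations with (3.7) and the definition of $Q$, taking $\omega=\lim(\beta-1)/\kappa_N$. It follows that $k^*=N^{g_0+o(1)}$, where $g_0\in(0,1)$ is the value of $g$ at which

$$Q(s_0)=2s_0.\tag{3.8}$$

By (3.5), this is the value at which two innermost observations at right angles become neighbours. It remains to treat the cases $g>g_0$ and $g<g_0$.

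### 3.5 One Modal Region when p ≥ c log N

Call $s$ *improvable* if there are $s'$ and $\theta\ge0$ with

$$s'\le s,\qquad s+s'-2\theta\sqrt{aa'}\le Q(s),\qquad I(s')+J(\theta)<1.\tag{3.9}$$

**Lemma 7:** If every $s\in[\bar s,s_1]$ is improvable, then w.h.p. every peak has $s(x)<\bar s$.

**Proof:** Increase $\theta$ slightly, and then decrease $s'$ slightly, so that all three inequalities in (3.9) are strict. They then persist in neighbourhoods of $s$ and $s'$.

For $s(x)$ near $s$, this specifies a region of probability at least $N^{-1+c}$, by (3.6). By a union bound, w.h.p. the regions of all such observations $x$ are occupied. By (3.5) and Lemma 6, an occupant is a better neighbour of $x$. Compactness of $[\bar s,s_1]$ completes the proof. ∎

Let $g>g_0$, so that $Q(s_0)>2s_0$. It will be shown that every $s\in(s_0,s_1]$ is improvable.

If $\kappa=0$, then $Q(s)-s$ is a constant exceeding $s_0$. Take $\theta=0$ and $s'$ slightly above $s_0$.

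If $\kappa>0$, put

$$b=\frac{2+\kappa Q(s)}{2a}=\frac{w+w^2a}{2a}.$$

The middle condition in (3.9) becomes $a+a'-2\kappa\theta\sqrt{aa'}\le2ab$. Note that $b>1$ at $s_0$. Also, $b>w$ is equivalent to $a(2-w)<1$, which implies $s<0$. There are three cases.

*Case 1: $b\le w$.* Take $a'=w+(1-w)^2a\le a$ and $\kappa\theta=(1-w)\sqrt{a/a'}$. The middle condition holds with equality, and

$$2\kappa^2\{I(s')+J(\theta)\}=\phi(a')-\log(w/a')=\phi(w)+(1-w)^2a=2\kappa^2(1-g)<2\kappa^2.$$

*Case 2: $b>w$ and $b\ge1$.* Take $s'=s$ and $\theta=0$. Here $I(s)<1$ because $s_0<s<0$.

*Case 3: $w<b<1$.* Take $s'=s$ and $\kappa\theta=1-b$. It must be shown that

$$H(a):=\phi(a)-\log\{b(2-b)\}<2\kappa^2.$$

Since $Q'=w$, we have $db/da=(w-2b)/(2a)$. Using $a=w/(2b-w^2)$,

$$aH'(a)=\frac{w}{2b-w^2}-\frac{w+b(b-w)}{2b-b^2}\le0\qquad(w<b<1).$$

Decrease $a$ until $b=w$ or $b=1$ first holds. This happens before $s_0$ is reached. At that point $H<2\kappa^2$, by the calculation in Case 1 or Case 2. The same inequality therefore holds at the original $a$.

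Thus, for every $\kappa$ and every $\delta>0$, Lemma 7 shows that w.h.p. all peaks have $s(x)<s_0+\delta$.

Choose $\theta_1>0$, and then $0<\delta<-s_0$, so small that

$$2(s_0+\delta)+2\theta_1<Q(s_0),\qquad2\{1-I(s_0+\delta)\}<J(\theta_1).$$

By (3.6) and the second inequality, w.h.p. no two observations with $s<s_0+\delta$ have $\theta<-\theta_1$. By the first inequality, these observations are then all neighbours of one another. Lemma 3(i) gives $M_N=1$ w.h.p.

### 3.6 False Modal Regions when p ≥ c log N

Let $g<g_0$, so that $Q(s_0)<2s_0$. Put

$$\theta^*(s,s')=\frac{s+s'-Q(\max(s,s'))}{2\sqrt{aa'}},\qquad q(s,s')=J(\theta^*(s,s')).$$

Since $Q'\le1$, the numerator is at least $2s_0-Q(s_0)>0$ on $[s_0,s_1]^2$. So $q$ is a continuous function into $(0,\infty]$, bounded away from zero.

**Lemma 8:** Let $g<g_0$ and $s_0<\bar s<0$. Suppose that

$$1-I(s)<q(s,s')\quad\text{whenever } s_0\le s\le\bar s\text{ and } s\le s'\le s_1.$$

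Then w.h.p. $M_N\ge N^{1-I(\bar s)-o(1)}$.

**Proof:** By compactness, $1-I(s)-q(s,s')\le-3\delta$ on the stated set, for some $\delta>0$. Define $u$ by $u^2=2p+\sigma Q(\bar s)$.

Let $\epsilon_N\to0$ sufficiently slowly. Call $y$ a *possible neighbour* of $x$ if $\theta(x,y)\ge\theta^*-\epsilon_N$, and a *certain neighbour* if $\theta(x,y)\ge\theta^*+\epsilon_N$. Call $y$ *possibly low* if $s(y)\le\bar s+\epsilon_N$. These properties depend only on the positions of the points concerned. By Lemma 6, w.h.p. the following hold.

1. Certain neighbours are neighbours, and neighbours are possible neighbours.
2. Observations with $s\le\bar s-\epsilon_N$ are $u$-low, and $u$-low observations are possibly low.
3. If $s(y)\le s(x)-\epsilon_N$, then $y$ is better than $x$.
4. All observations have $s\in[s_0-\epsilon_N,\,s_1+\epsilon_N]$.

Only points in the last range are counted below.

Divide the range of $s$ into short intervals and apply (3.6). For any given point $y$ with $s(y)\ge\bar s-2\epsilon_N$, this yields

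$$E\,\#\{\text{possibly low possible neighbours of }y\}\le N^{-3\delta+o(1)}.\tag{3.10}$$

Put $D(s')=1-I(s')-q(\bar s,s')$, so that $D(s_0)<0$. Let $s^*$ be the first point of $[s_0,s_1]$ at which $D=\delta$, or $s_1$ if there is none.

Condition on an observation $x$ with $\bar s-2\epsilon_N\le s(x)\le\bar s-\epsilon_N$. The following hold w.h.p., uniformly in $x$.

(i) The point $x$ has no possibly low possible neighbour. This follows from (3.10).

(ii) If $s^*<s_1$, then $x$ has a certain neighbour with $s\le s^*+\epsilon_N$. Indeed, the number of these is binomial with mean $N^{\delta+o(1)}$.

(iii) No possible neighbour $y$ of $x$ with $\bar s-\epsilon_N\le s(y)\le s^*+2\epsilon_N$ has a possibly low possible neighbour other than $x$. Indeed, the expected number of such $y$ is at most $N^{\delta+o(1)}$. By (3.10) and independence of the observations, the expected number of offending pairs is at most $N^{-2\delta+o(1)}$.

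Suppose that all these statements hold, and let $y$ be a best neighbour of $x$. By (i), $y$ is not $u$-low, so $s(y)\ge\bar s-\epsilon_N$. By (ii) and properties 3 and 4, $s(y)\le s^*+2\epsilon_N$. By (iii), $\{x\}$ is closed.

W.h.p. there are $N^{1-I(\bar s)+o(1)}$ observations $x$ in the stated range. By Markov's inequality, all but a vanishing fraction of them satisfy (i)–(iii). Lemma 3(ii) completes the proof. ∎

The hypothesis of Lemma 8 holds for $\bar s$ slightly above $s_0$, because $q$ is bounded away from zero. Hence $M_N\ge N^c$ w.h.p. This completes the proof of Theorem 1. ∎

## 4. THE NUMBER OF FALSE MODAL REGIONS

The same lemmas show how numerous the false modal regions are at the two ends of the range of dimensions. They also show that the lower bound in fixed dimension does not depend on normality.

**Theorem 2:** Let $k$ satisfy (a) and (b).

(i) Let $p$ be fixed, and let $f$ be any density that is positive and twice continuously differentiable near one of its local maxima. Then for every $\delta>0$, w.h.p.

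$$M_N\ge N^{-\delta}\min\{N/k,\ N^2/k^{(p+4)/2}\}.$$

(ii) Let the population be spherical normal, with $p/\log N\to\infty$ and $\log k/\log N\to g\in(0,2/3)$. Then, in probability,

$$\frac{\log M_N}{\log N}\to\frac13\Big(\sqrt{2-2g}-\sqrt g\Big)^2.$$

**Proof:** Part (i) is contained in Lemma 4.

In part (ii), $\kappa=0$, $s_0=-2$ and $s_1=2$. Also $\omega=-2\sqrt{(1-g)/3}$ and $Q(s)=s+3\omega$. Hence $q(s,s')=(s-3\omega)^2/8$ for $s\le s'$.

The equation $1-s^2/4=(s-3\omega)^2/8$ has the two distinct roots $\omega\pm\sqrt{8g/3}$. Let $s_c\in(-2,0)$ be the smaller root. Lemma 8 applies to every $\bar s\in(-2,s_c)$, so $M_N\ge N^{1-s_c^2/4-o(1)}$ w.h.p.

Conversely, every $s>s_c$ is improvable: take $s'$ slightly above $s_c$ and $\theta=(s'-3\omega)/2$. By Lemma 7, Lemma 3(i) and (3.6), $M_N\le N^{1-s_c^2/4+o(1)}$ w.h.p.

Finally,

$$1-s_c^2/4=1-\tfrac13\big(\sqrt{1-g}+\sqrt{2g}\big)^2=\tfrac13\big(\sqrt{2-2g}-\sqrt g\big)^2.\qquad∎$$

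## 5. A NUMERICAL EXAMPLE

When $p$ is proportional to $\log N$, the critical exponent for a spherical normal sample is given parametrically by

$$\frac p{\log N}=\frac2{\phi(\alpha)},\qquad g_0=\frac{\Psi(\beta)}{\phi(\alpha)}.$$

| $\beta$ | 0.01 | 0.1 | 0.5 | 0.8 | $\to1$ |
|---|---|---|---|---|---|
| $p/\log N$ | 0.46 | 0.98 | 3.7 | 16.8 | $\infty$ |
| $g_0$ | 0.16 | 0.29 | 0.51 | 0.61 | 2/3 |

Consider the common choice $k\sim\sqrt N$, which satisfies (a) and (b). By Theorem 1, it produces an unbounded number of modal regions for $p=1,2,3$. W.h.p. it produces exactly one for $5\le p\le0.9\log N$. It produces an unbounded number again for $p\ge4\log N$. When $p/\log N\to\infty$, that number is $N^{0.028\ldots+o(1)}$, by Theorem 2.

These statements are asymptotic. The behaviour at $k=(k^*)^{1+o(1)}$, which includes $p=4$ in this example, is not determined here.
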